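# Optimal Algorithms for Covariance Estimation under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the covariance (second-moment) matrix of $n$ unit vectors in $\mathbb R^d$ under local differential privacy. For the mean, Asi, Feldman and Talwar proved that PrivUnit has exactly the least variance among unbiased protocols. We find a protocol with the least variance for the covariance, for every $n$, $d$ and $\varepsilon$. Each user reports a random $k$-dimensional subspace, and subspaces close to her vector are $e^\varepsilon$ times more likely than the others. Symmetry alone does not give this result, because it leaves the spectrum of the report free. The main step is a sharp inequality for quadratic forms on the sphere, which shows that the best report has only two distinct eigenvalues.

We also study the optimal rank $k$. It is non-increasing in $\varepsilon$, is bounded independently of $d$, and equals one for $\varepsilon\ge 2.13$. In high dimension it grows like $\pi/\varepsilon^2$ as $\varepsilon\to0$, and we obtain an explicit expression for the constant in the optimal error.

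## 1 Introduction

The covariance matrix is the input to principal component analysis, linear regression and preconditioning. When the data are sensitive and no curator is trusted, it must be estimated from locally private reports. Here $n$ users hold unit vectors $v_1,\dots,v_n\in\mathbb R^d$, each sends one $\varepsilon$-differentially private message, and the server estimates $\frac1n\sum_i v_iv_i^T$.

For the first moment the best protocol is known exactly. Asi, Feldman and Talwar [AFT22] showed that no unbiased non-interactive protocol has smaller variance than PrivUnit [BDF+18], which reports a random direction biased towards a cap around the input. Results of this kind matter because a constant factor in the variance is the same factor in the number of users required.

There are two obvious ways to use PrivUnit for the second moment. One can apply it to $vv^T$, viewed as a vector in a space of dimension about $d^2/2$. One can also apply it to $v$ and debias the outer product of the report. Neither is optimal in general.

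The argument of [AFT22] does not identify the right replacement. Up to scale, any two vectors are related by a rotation, so symmetry essentially fixes the output of an optimal randomizer for the mean. Rotations do not change the eigenvalues of a matrix, so for the covariance a $(d-2)$-parameter family of candidate spectra remains. We ask which spectrum is best.

### 1.1 Our contributions

We consider unbiased protocols and measure the worst-case expected squared Frobenius error.

Our main result is that the best report is an orthogonal projection. The randomizer PrivSubspace$(k)$ draws a rank-$k$ projection $P$, giving $e^\varepsilon$ times more weight to those with $\|Pv\|_2^2\ge\gamma_k$. With the best $k$ it is exactly optimal, even among interactive protocols (Theorem 1). The optimal error is

$$
\mathsf{Err}^\star_n=\frac{d-1}{nd}\left(\min_{1\le k\le d-1}\frac{(d-1)\,k\,(d-k)}{(d\gamma_k-k)^2}-1\right),\tag{1}
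$$

where $\gamma_k$ is the unique solution of

$$
\gamma-\frac kd=(e^\varepsilon-1)\,\mathbb E(B_k-\gamma)_+,\qquad B_k\sim\mathsf{Beta}\Big(\frac k2,\frac{d-k}2\Big).\tag{2}
$$

The proof rests on an extremal inequality (Theorem 2). For $v$ uniform on the sphere and any $t>0$, the maximum of $\mathbb E(v^TAv-t)_+$ over traceless $A$ of unit Frobenius norm is attained at a matrix with two distinct eigenvalues. This maximizes a convex function over a sphere, and the maximizer changes with $t$. First-order conditions leave spectra with three values. We rule these out by a maximum principle for the second derivative of an auxiliary density.

We then describe the optimal rank and error. As $\varepsilon$ grows, the rank decreases from $\lfloor d/2\rfloor$ to $1$, and it never exceeds $15/(1-e^{-\varepsilon})^2$ (Theorem 3). As $d\to\infty$, the error is $(C_\varepsilon+o(1))\,d^2/(n\varepsilon^2)$ for an explicit $C_\varepsilon$, which tends to $\pi$ as $\varepsilon\to0$ and to $1/4$ as $\varepsilon\to\infty$. For large $\varepsilon$, PrivUnit applied to $vv^T$ is worse by a factor $(1+o(1))\varepsilon$.

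### 1.2 Related work

Private covariance estimation has mostly been studied in the central model [DTTZ14, DLY22]. In the local model, Wang and Xu [WX20] give rates for principal component analysis. Nikolov and Tang [NT24] extend the study of unbiased local protocols to arbitrary bounded domains, with nearly matching bounds for small $\varepsilon$. These works do not identify an exactly optimal randomizer.

Exact results are known for the sphere [AFT22] and for finite alphabets. Kairouz, Oh and Viswanath [KOV16] reduce many finite problems to linear programs, and Nam, Park and Lee [NPL26] use symmetry to reduce them to an optimization over orbits. For histograms, reporting a random subset of size about $d/(e^\varepsilon+1)$ is asymptotically optimal [YB18]; see also [Pan26]. A histogram is the covariance of inputs restricted to the standard basis, and PrivSubspace is the rotation-invariant analogue of subset selection. Its optimal size behaves differently, since it stays bounded as $d$ grows.

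Our reduction to an extremal problem is a Cramér–Rao-type argument in the spirit of [BCÖ20]. For the extremal problem, we borrow from Székely and Bakirov [SB03] the idea of expressing derivatives through densities of gamma sums with added exponentials, and of using their unimodality. This method has been applied to tail comparisons in trace estimation [Hal24], and related identities have been applied to moments of sums of exponentials [BTT26]. To our knowledge, Theorem 2 and the argument excluding three values are new.

## 2 Problem setting and preliminaries

A randomized map $\mathcal R$ on $\mathbb S^{d-1}$, $d\ge2$, is an *$\varepsilon$-DP local randomizer* if $\Pr(\mathcal R(v)\in E)\le e^\varepsilon\Pr(\mathcal R(v')\in E)$ for all inputs $v,v'$ and events $E$. In a non-interactive protocol the server receives the transcript $Z=(\mathcal R(v_1),\dots,\mathcal R(v_n))$ and outputs a matrix $\mathcal A(Z)$.

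Our lower bound uses only that $Z$ has a density, with respect to some fixed measure, of the form

$$
\prod_{i=1}^n q_i(z,v_i),\qquad q_i(z,v)\le e^\varepsilon q_i(z,v').\tag{3}
$$

This form persists with public randomness and with interaction, since each message depends on earlier messages and on one input. We call any protocol satisfying (3) an *$\varepsilon$-DP protocol*.

A protocol is *unbiased* if $\mathbb E\,\mathcal A(Z)=\frac1n\sum_iv_iv_i^T$ for all inputs. Its error is

$$
\mathsf{Err}_n=\sup_{v_1,\dots,v_n\in\mathbb S^{d-1}}\mathbb E\Big\|\mathcal A(Z)-\frac1n\sum_{i=1}^nv_iv_i^T\Big\|_F^2 .
$$

We write $\mathsf{Err}_n^\star$ for the infimum over unbiased $\varepsilon$-DP protocols. As in [AFT22], a protocol is *canonical* if it averages independent reports of one unbiased matrix-valued randomizer. In that case $\mathsf{Err}_n=\mathsf{Err}_1/n$.

**Notation.** We put $b=e^\varepsilon-1$ and $\Phi(v)=vv^T-I/d$. We write $r=1-1/d$, so that $\|\Phi(v)\|_F^2=r$. Let $\mathcal S$ be the set of symmetric traceless matrices of unit Frobenius norm. For $A\in\mathcal S$ and $v$ uniform on the sphere, let

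$$L_A(t)=\mathbb E(v^TAv-t)_+ .$$

The elements of $\mathcal S$ with exactly two distinct eigenvalues are the matrices

$$
A_P=\frac{P-\frac kdI}{\sigma_k},\qquad \sigma_k^2=\frac{k(d-k)}d,
$$

where $P$ is an orthogonal projection of rank $k\in\{1,\dots,d-1\}$. We write $L_k$ for $L_{A_P}$. Since $\|Pv\|_2^2$ has the law of $B_k$, equation (2) says that

$$m_k=(\gamma_k-k/d)/\sigma_k$$

is the unique zero of the strictly decreasing function $bL_k(t)-t$. This zero is positive. We set $m=\max_km_k$ and call $k$ an *optimal rank* if $m_k=m$. Thus

$$
bL_k(m)\le m\ \text{ for all }k,\quad\text{with equality exactly for the optimal ranks.}\tag{4}
$$

## 3 Optimality of PrivSubspace

We define the algorithm in Section 3.1 and state its optimality in Section 3.2. Section 3.3 reduces the lower bound to a problem about spectra, which Section 3.4 solves.

### 3.1 PrivSubspace

On input $v$, the algorithm samples a rank-$k$ projection $P$ whose density with respect to the uniform distribution is proportional to $1+b\,\mathbf 1\{\|Pv\|_2^2\ge\gamma_k\}$.

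> **Algorithm 1: PrivSubspace$(k)$**
>
> **Require:** $v\in\mathbb S^{d-1}$ and $1\le k\le d-1$.
>
> 1. Draw $B$ from the law of $B_k$, reweighted by a factor $e^\varepsilon$ on $[\gamma_k,1]$.
> 2. Draw a uniform unit vector $u\perp v$ and a uniform $(k-1)$-dimensional subspace $W$ of $\{u,v\}^\perp$.
> 3. Let $P$ be the projection onto the span of $W$ and $\sqrt B\,v+\sqrt{1-B}\,u$.
> 4. Return $\dfrac Id+\dfrac r{m_k}A_P$.

Here $\|Pv\|_2^2=B$. Given $B$, the law of $P$ is invariant under the orthogonal maps fixing $v$, and these act transitively on the projections with that value of $B$. So $P$ has the stated density. The user only needs to send a basis of the subspace.

**Proposition 1.** *PrivSubspace$(k)$ is an unbiased $\varepsilon$-DP local randomizer with $\mathsf{Err}_1=r^2/m_k^2-r$.*

*Proof.* The normalizing constant of the density does not depend on $v$, which gives privacy. By (2),

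$$\mathbb E\big[(1+b\mathbf 1\{B_k\ge\gamma_k\})(B_k-\gamma_k)\big]=0 .$$

Hence $\mathbb EB=\gamma_k$ and $v^T\,\mathbb E[A_P]\,v=m_k$. The matrix $\mathbb E[A_P]$ is traceless and commutes with all orthogonal maps fixing $v$, so it is a multiple of $\Phi(v)$. Since $v^T\Phi(v)v=r$, it equals $(m_k/r)\Phi(v)$. This proves unbiasedness. The variance is $\|(r/m_k)A_P\|_F^2-\|\Phi(v)\|_F^2$. ∎

### 3.2 Optimality

**Theorem 1.** *For all $n\ge1$, $d\ge2$ and $\varepsilon>0$, every unbiased $\varepsilon$-DP protocol has*

$$\mathsf{Err}_n\ge\frac1n\Big(\frac{r^2}{m^2}-r\Big).$$

*Averaging PrivSubspace$(k)$ with an optimal rank $k$ attains this bound, so (1) holds. Moreover, the reports of any optimal canonical protocol are almost surely of the form $I/d+(r/m)A_P$, with $P$ a projection of optimal rank.*

The theorem follows from two statements.

**Proposition 2.** *Let $t>0$ satisfy $bL_A(t)\le t$ for all $A\in\mathcal S$. Then every unbiased $\varepsilon$-DP protocol has $n\,\mathsf{Err}_n\ge r^2/t^2-r$. If $n=1$ and equality holds, then almost surely the output is $I/d+(r/t)A$ for some $A\in\mathcal S$ with $bL_A(t)=t$.*

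**Theorem 2.** *For every $t>0$ and $A\in\mathcal S$,*

$$L_A(t)\le\max_{1\le k\le d-1}L_k(t).$$

*If the right side is positive, equality requires that $A$ have exactly two distinct eigenvalues.*

*Proof of Theorem 1.* By Theorem 2 and (4), Proposition 2 applies with $t=m$. Moreover, $bL_A(m)=m$ only if $A=A_P$ with $P$ of optimal rank. Proposition 1 gives the matching protocol. ∎

### 3.3 From protocols to spectra

*Proof of Proposition 2.* Let $v$ be uniform and let $w:\mathbb S^{d-1}\to[1,e^\varepsilon]$. For $A\in\mathcal S$ we have $\mathbb E[v^TAv]=0$, so

$$
\mathbb E\big[w(v)(v^TAv-t)\big]\le -t+bL_A(t)\le0.\tag{5}
$$

Since $v^TAv=\langle A,\Phi(v)\rangle$, this gives $\|\mathbb E[w(v)\Phi(v)]\|_F\le t\,\mathbb E[w(v)]$.

Now draw $v_1,\dots,v_n$ independently and uniformly, and put $M_i=\mathbb E[\Phi(v_i)\mid Z]$. By (3), the inputs are independent given $Z$, and each has density proportional to a function with values in $[1,e^\varepsilon]$. Hence $\|M_i\|_F\le t$, and for $i\ne j$,

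$$\mathbb E\langle M_i,M_j\rangle=\mathbb E\langle\Phi(v_i),\Phi(v_j)\rangle=0 .$$

It follows that $\mathbb E\|\sum_iM_i\|_F^2\le nt^2$.

We may assume that the error is finite. Let $H=\mathcal A(Z)-I/d$. Unbiasedness gives $\mathbb E\|H\|_F^2\le\mathsf{Err}_n+r/n$ and

$$
\mathbb E\Big\langle H,\sum_iM_i\Big\rangle=\mathbb E\Big\langle H,\sum_i\Phi(v_i)\Big\rangle=\frac1n\,\mathbb E\Big\|\sum_i\Phi(v_i)\Big\|_F^2=r .
$$

By Cauchy–Schwarz, $r^2\le t^2(n\,\mathsf{Err}_n+r)$.

If $n=1$ and equality holds, then $\|M_1\|_F=t$ and $H=(r/t^2)M_1$ almost surely. For $A=M_1/t$ and $w$ proportional to the posterior density, the left side of (5) is zero. Thus $bL_A(t)=t$. ∎

### 3.4 Optimality of two-valued spectra

Let $Y_1,\dots,Y_d$ be independent gamma variables with shape $\alpha>0$ and scale one. For $c\in\mathbb R^d$ put

$$G(c)=\mathbb E\Big(\sum_ic_iY_i\Big)_+ .$$

**Proposition 3.** *Suppose that $\sum_ic_i<0$, that $G(c)>0$, and that $c$ maximizes $G$ among vectors with the same sum and the same sum of squares. Then $c$ has exactly two distinct entries.*

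*Proof of Theorem 2.* Take $\alpha=1/2$. The vector $(Y_i/\sum_jY_j)_i$ has the law of $(v_i^2)_i$ and is independent of $\sum_jY_j$. If $A$ has eigenvalues $a=(a_1,\dots,a_d)$, then

$$
L_A(t)=\frac{G(a-t\mathbf 1)}{\alpha d}.\tag{6}
$$

The condition $A\in\mathcal S$ says exactly that $c=a-t\mathbf 1$ has sum $-dt$ and sum of squares $1+dt^2$. The maximum over $\mathcal S$ exists by compactness. If it is zero there is nothing to prove. Otherwise Proposition 3 applies to every maximizer. ∎

In the rest of this section, $c$ satisfies the hypotheses of Proposition 3. In particular, it has entries of both signs. Put

$$X=\sum_ic_iY_i,\qquad T=-\mathbb EX=-\alpha\sum_ic_i>0,$$

and let $d_i$ be the multiplicity of the value $c_i$ in $c$.

For a list $J$ of indices, possibly with repetitions, let $f_J$ be the density of $X+\sum_{j\in J}c_jE_j$. Each entry of the list uses a fresh standard exponential $E_j$. Appending $j$ to $J$ applies the operator $K_jf(x)=\mathbb Ef(x-c_jE)$. If $i$ occurs $J_i$ times in $J$, the characteristic function is

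$$\hat f_J(s)=\prod_i(1-\mathrm ic_is)^{-\alpha-J_i}.$$

So if $J$ has $p\ge1$ entries with $c_j\neq0$, then $f_J$ is $C^{p-1}$, and it and these derivatives vanish at infinity. We use two identities:

$$
K_jf+c_j(K_jf)'=f,\tag{7}
$$

$$
xf_J(x)=\sum_i(\alpha+J_i)\,c_i\,K_if_J(x).\tag{8}
$$

The first is integration by parts. The second follows from $\mathbb E[Y\varphi(Y)]=\beta\,\mathbb E\varphi(Y+E)$ for a gamma variable $Y$ of shape $\beta$. It holds almost everywhere, and everywhere when $f_J$ is continuous.

We first record the optimality conditions. Identity (8) makes the Hessian explicit.

**Lemma 3.1 (Optimality conditions).** *All entries of $c$ are nonzero, and there is $\lambda>0$ such that the following hold.*

1. *$f_{ij}(0)=\lambda$ whenever $c_i\ne c_j$.*
2. *The numbers $\eta_i=f_{ii}(0)-\lambda$ satisfy $(\alpha d_i+1)\,c_i\eta_i=\lambda(T-c_i)$.*
3. *For all $y$ with $\sum_iy_i=\sum_ic_iy_i=0$,*
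$$Q(y):=\sum_{i,j:\,c_i=c_j}(\alpha+\delta_{ij})\,\eta_i\,y_iy_j\le0 .$$
4. *If $c_i>0$ and $d_i\ge2$, then $c_i\ge T$.*

*Proof.* The function $G$ is $C^1$ away from the origin. By Fourier inversion,

$$
\partial_iG=\mathbb E[Y_i\mathbf 1\{X>0\}]=\alpha\Pr(X+c_iE>0)=\frac\alpha2+\frac\alpha\pi\int_0^\infty\frac{\operatorname{Im}\hat f_i(s)}s\,ds .
$$

Since $\hat f_i-\hat f_j=\mathrm is(c_i-c_j)\hat f_{ij}$, for $c_i\ne c_j$ we get

$$\partial_iG-\partial_jG=\alpha(c_i-c_j)f_{ij}(0).$$

The vectors $\mathbf 1$ and $c$ are linearly independent, so Lagrange's condition gives $\partial_iG=\mu+\alpha\lambda c_i$ for some $\mu,\lambda$. This proves item 1. Also $\lambda>0$, because a gamma sum with coefficients of both signs has positive density at zero.

Suppose that $c_j=0$. Then $f_i(0)=f_{ij}(0)=\lambda$ whenever $c_i\ne0$. For the empty list, the right side of (8) is continuous and equals $-\lambda T<0$ at zero. The left side is nonnegative for $x>0$, a contradiction. So all entries are nonzero.

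For $J=(i)$ and $x=0$, identity (8) reads

$$0=\alpha\sum_jc_jf_{ij}(0)+c_if_{ii}(0)=\lambda(c_i-T)+(\alpha d_i+1)c_i\eta_i ,$$

which is item 2.

Next, $\partial_j\hat f_i=(\alpha+\delta_{ij})\,\mathrm is\hat f_{ij}$, and $\hat f_{ij}(s)=O(s^{-2})$ uniformly near $c$. Hence $G$ is $C^2$ near $c$, with $\partial_i\partial_jG=\alpha(\alpha+\delta_{ij})f_{ij}(0)$. The second-order necessary condition is

$$\sum_{i,j}(\alpha+\delta_{ij})f_{ij}(0)\,y_iy_j\le\lambda\sum_iy_i^2 .$$

Subtracting $\alpha\lambda(\sum_iy_i)^2=0$ and using item 1 gives item 3.

Finally, if $c_i=c_j$ with $i\neq j$, then $Q(e_i-e_j)=2\eta_i\le0$. Item 4 now follows from item 2. ∎

The next lemma uses Yamazato's theorem [Yam78] that every self-decomposable law on $\mathbb R$ is unimodal. Gamma laws are self-decomposable, and this property is preserved by real linear combinations of independent variables.

**Lemma 3.2.** *If $g=f_J$ is $C^1$, with $g(0)>0$ and $g'(0)=0$, then $g'\ge0$ on $(-\infty,0]$ and $g'\le0$ on $[0,\infty)$.*

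*Proof.* For small $|\theta|$, the function $e^{\theta x}g(x)$ is proportional to the density of a gamma sum with coefficients $c_i/(1-\theta c_i)$. It is therefore unimodal. If $g'(x)<0$ for some $x<0$, then for small $\theta>0$ its derivative is negative at $x$ and positive at $0$, which is impossible. The other side is symmetric. ∎

Assume from now on, towards a contradiction, that $c$ has at least three distinct entries. Relabel so that $c_1$ is the largest entry, $c_3$ is the smallest, and $c_1>c_2>c_3$. For $\{j,k,l\}=\{1,2,3\}$ put $\Delta_j=(c_j-c_k)(c_j-c_l)$. Then $\Delta_1,\Delta_3>0>\Delta_2$, and

$$
\sum_{j=1}^3\frac1{\Delta_j}=\sum_{j=1}^3\frac{c_j}{\Delta_j}=0.\tag{9}
$$

Define

$$g=f_{123},\qquad \chi_j=\frac{\lambda-K_jg(0)}{c_j^2}.$$

**Lemma 3.3 (Three values).** *The function $g$ is non-decreasing on $(-\infty,0]$. The only values in $c$ are $c_1,c_2,c_3$, and*

$$c_3<0<c_2<T<c_1,\qquad d_2=1.$$

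*For $j=1,2,3$ we have $\chi_j>0$, $(K_jg)''(0)=-\chi_j$ and $\eta_j=-\Delta_j\chi_j$.*

*Proof.* By (7), $f_{23}=g+c_1g'$ and $f_{12}=g+c_3g'$. Both equal $\lambda$ at zero, so $g'(0)=0$ and $g(0)=\lambda$. By Lemma 3.2, $g$ is non-decreasing on $(-\infty,0]$ and has a global maximum at zero. As $g$ vanishes at infinity, $K_jg(0)<\lambda$ for every index $j$. In particular, $\chi_j>0$.

Suppose that there is a fourth value $c_4$. The same reasoning gives $f_{234}(0)=\lambda$. By (7),

$$(c_1-c_4)f_{1234}=c_1f_{123}-c_4f_{234}.$$

So $K_4g(0)=\lambda$, a contradiction.

Identity (7) and its derivative give $(K_jg)'(0)=c_j\chi_j$ and $(K_jg)''(0)=-\chi_j$. Applying (7) for the other two indices $k$ and $l$,

$$
f_{jj}(0)=K_jg(0)+(c_k+c_l)(K_jg)'(0)+c_kc_l(K_jg)''(0)=\lambda-\Delta_j\chi_j .
$$

Thus $\eta_1<0<\eta_2$. Item 2 of Lemma 3.1 now gives $c_1>T$ and $0<c_2<T$, and item 4 gives $d_2=1$. ∎

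The following comparison is the main step.

**Lemma 3.4.** $\chi_2>\chi_1$.

*Proof.* Let $h=K_1K_2g$, which is $C^4$, and let $\psi=h''$. Since $K_2g=h+c_1h'$ and $K_1g=h+c_2h'$,

$$-\chi_2=\psi(0)+c_1\psi'(0),\qquad-\chi_1=\psi(0)+c_2\psi'(0).$$

Suppose that $\chi_1\ge\chi_2$. Then $\psi'(0)\ge0$ and $\psi(0)<0$. As $\psi$ vanishes at $-\infty$, it attains its minimum over $(-\infty,0]$ at some point $x$. Write $\psi(x)=-\rho$, with $\rho>0$. We have

$$\psi'(x)=0,\qquad x\psi''(x)\le0 .$$

This is clear if $x<0$. If $x=0$, minimality gives $\psi'(0)\le0$, and hence $\psi'(0)=0$.

Put $\xi_j=(K_j\psi)''(x)$. By (7) and its derivative,

$$(K_j\psi)'(x)=-c_j\xi_j,\qquad K_j\psi(x)=-\rho+c_j^2\xi_j .$$

Since $c_2>0$, the number $K_2\psi(x)$ is an average of values of $\psi$ to the left of $x$. Therefore $\xi_2\ge0$.

For $h=f_{11223}$, identity (8) is

$$zh(z)=\sum_{j=1}^3\beta_jc_jK_jh(z),\qquad\beta=(\alpha d_1+2,\ \alpha d_2+2,\ \alpha d_3+1).$$

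Here $\sum_j\beta_jc_j=2c_1+2c_2+c_3-T$. Differentiating two, three and four times at $z=x$ gives, respectively,

$$
\begin{aligned}
\sum_j\beta_jc_j^3\xi_j&=2h'(x)-\rho x+\rho\,(2c_1+2c_2+c_3-T),\\
\sum_j\beta_jc_j^2\xi_j&=3\rho,\\
\sum_j\beta_jc_j\xi_j&=x\psi''(x).
\end{aligned}
$$

Combine these with coefficients $1$, $-(c_1+c_3)$ and $c_1c_3$. The terms with $j=1,3$ cancel, leaving

$$
\beta_2c_2\Delta_2\xi_2=2h'(x)-\rho x+\rho\,(-c_1+2c_2-2c_3-T)+c_1c_3\,x\psi''(x).\tag{10}
$$

The left side is at most zero. On the right, $-\rho x\ge0$ and $c_1c_3\,x\psi''(x)\ge0$. Also $g=h+(c_1+c_2)h'+c_1c_2h''$, so Lemma 3.3 gives

$$0\le g'(x)=h'(x)-(c_1+c_2)\rho .$$

The right side of (10) is therefore at least $\rho\,\big((c_1-T)+4c_2-2c_3\big)$. This is positive by Lemma 3.3, a contradiction. ∎

*Proof of Proposition 3.* We exhibit a direction that violates the second-order condition. Let $\omega_j=(\alpha+1/d_j)\chi_j$. Since $d_2=1$, Lemma 3.4 gives $\omega_2>\omega_1$.

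By Lemma 3.3, item 2 of Lemma 3.1 reads $d_jc_j\omega_j=\lambda(c_j-T)/\Delta_j$. So $\sum_{j=1}^3d_jc_j\omega_j=0$ by (9). Since the entries of $c$ have negative sum,

$$d_3|c_3|\,\omega_3=d_1c_1\omega_1+c_2\omega_2<(d_1c_1+c_2)\,\omega_2<d_3|c_3|\,\omega_2 .$$

Hence $\omega_2>\omega_3$ as well.

Let $y$ equal $1/(d_j\Delta_j)$ on the coordinates where $c$ equals $c_j$. By (9), $y$ is orthogonal to $\mathbf 1$ and $c$, and

$$
Q(y)=-\sum_{j=1}^3\frac{\omega_j}{\Delta_j}=\frac{\omega_2-\omega_1}{\Delta_1}+\frac{\omega_2-\omega_3}{\Delta_3}>0 .
$$

This contradicts item 3 of Lemma 3.1. So $c$ has at most two distinct entries, and it has exactly two because both signs occur. ∎

## 4 The optimal rank

Theorem 1 leaves one integer parameter. The next result shows that the number of values to try does not grow with the dimension. Its proof is in Appendix A.

**Theorem 3.** *Let $d\ge2$.*

1. *If $k$ is optimal at $\varepsilon$ and $l$ is optimal at $\varepsilon'>\varepsilon$, then $l\le k$.*
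2. *Every optimal rank is at most $\min\{d/2,\ 15/(1-e^{-\varepsilon})^2\}$.*
3. *The optimal rank is $1$ when $\varepsilon>\ln(1+e^2)\approx2.127$. It is $\lfloor d/2\rfloor$ when $\varepsilon$ is sufficiently small in terms of $d$.*

### 4.1 Analytical expression for the optimal error

For the mean, the dependence of the optimal error on privacy changes from $1/\varepsilon^2$ to $1/\varepsilon$ at $\varepsilon\approx1$ [BDF+18, DR19]. For the covariance there is no such change.

**Proposition 4.** *For $d\ge8$ and $0<\varepsilon\le d/8$,*

$$\frac{d^2}{32\,n\varepsilon^2}\le\mathsf{Err}_n^\star\le\frac{8d^2}{n\varepsilon^2}.$$

To describe the constant, let $Z_k$ be a chi-squared variable with $k$ degrees of freedom, standardized to mean zero and variance one. Let $Z_\infty$ be standard normal. Define $t_k$ by

$$t_k=b\,\mathbb E(Z_k-t_k)_+ .$$

**Proposition 5.** *For every $\varepsilon>0$, the maximum $t_\star=\max_{1\le k<\infty}t_k$ exists, and*

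$$\lim_{d\to\infty}\frac{n\varepsilon^2}{d^2}\,\mathsf{Err}_n^\star=C_\varepsilon:=\frac{\varepsilon^2}{2t_\star^2}.$$

*For large $d$, every optimal rank maximizes $t_k$. As $\varepsilon\to\infty$, $C_\varepsilon\to1/4$. As $\varepsilon\to0$, $C_\varepsilon\to\pi$, and every maximizer of $t_k$ satisfies $k=(\pi+o(1))/\varepsilon^2$.*

Both propositions are proved in Appendix B.

We can now compare with the two uses of PrivUnit from the introduction. The first applies it to $\Phi(v)/\sqrt r$, a unit vector in dimension $(d-1)(d+2)/2$. The calculations in Proposition 1 and (5), with one coordinate of a uniform vector in place of $v^TAv$, show that its best error is $(1+o(1))\,d^2/(2nt_\infty^2)$. For large $\varepsilon$ we have $t_\infty^2\sim2\varepsilon$ and $t_\star^2\sim2\varepsilon^2$, so this method loses a factor $(1+o(1))\varepsilon$.

The second uses only the line spanned by a PrivUnit report of $v$. For a cap no larger than a hemisphere, that line has density ratio $(e^\varepsilon+1)/2$. At its best threshold, this method is PrivSubspace$(1)$ with $b$ halved.

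The table gives numerical values of $\lim_{d\to\infty}n\,\mathsf{Err}_n/d^2$ from these formulas.

| | $\varepsilon=1$ | $\varepsilon=2$ | $\varepsilon=4$ | $\varepsilon=8$ |
|---|---|---|---|---|
| PrivUnit on $vv^T$ | 3.17 | 0.808 | 0.218 | 0.0665 |
| Outer product of PrivUnit | 8.91 | 1.28 | 0.144 | 0.0161 |
| PrivSubspace | 2.86 | 0.557 | 0.0867 | 0.0125 |
| Rank used | 3 | 1 | 1 | 1 |

## Appendix A: Proof of Theorem 3

We use Binet's form of Stirling's formula,

$$\Gamma(a)=\sqrt{2\pi}\,a^{a-1/2}e^{-a+\vartheta(a)} .$$

The function $\vartheta$ is strictly convex, $0<\vartheta(a)<\frac1{12a}$, and $\vartheta(a)=\frac1{12a}+O(a^{-3})$. For a gamma variable $Y$ of shape $a$ it gives

$$
\mathbb E(Y-a)_+=\frac{a^ae^{-a}}{\Gamma(a)}=\sqrt{\frac a{2\pi}}\;e^{-\vartheta(a)}.\tag{11}
$$

Let $s_k=\sqrt{(d-k)/(dk)}$ be the largest value of $v^TA_Pv$ when $P$ has rank $k$. It decreases in $k$, and $m_k<s_k$.

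**Lemma A.1 (Single crossing).** *Let $k<l$ and $0\le t_0<s_l$. If $L_k(t_0)\ge L_l(t_0)$, then $L_k>L_l$ on $(t_0,s_l]$.*

*Proof.* The density $p$ of $B_k$ satisfies $(x(1-x)p(x))'=\frac12(k-dx)p(x)$. Hence

$$
\mathbb E\big[(B_k-k/d)\mathbf 1\{B_k>x\}\big]=\tfrac2d\,x(1-x)p(x).\tag{12}
$$

Substituting $x=k/d+\sigma_kt$ gives $L_k-tL_k'=\tau_kL_k''$ on $(0,s_k)$, where

$$\tau_k(t)=\frac2d\Big(\frac1d+\frac{d-2k}{\sqrt{dk(d-k)}}\,t-t^2\Big).$$

On $(0,s_l)$ we have $\tau_k>\tau_l>0$ and $L_l''>0$. So $D=L_k-L_l$ satisfies

$$\tau_kD''+tD'-D=(\tau_l-\tau_k)L_l''<0 .$$

Thus $D$ has no interior local minimum with $D\le0$. Since $D(t_0)\ge0$ and $D(s_l)>0$, the claim follows. ∎

*Monotonicity.* By (4), the optimal ranks are the maximizers of $L_k(m)$. The number $m=m(\varepsilon)$ is strictly increasing in $\varepsilon$. Suppose that $k$ is optimal at $\varepsilon$ and $l>k$ is optimal at $\varepsilon'>\varepsilon$. Then $m(\varepsilon)<m(\varepsilon')<s_l$, and Lemma A.1 gives $L_k(m(\varepsilon'))>L_l(m(\varepsilon'))$. This contradicts the optimality of $l$.

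*The bound $d/2$.* Since $A_{I-P}=-A_P$ and $\mathbb E[v^TA_Pv]=0$, we have $L_{d-l}(0)=L_l(0)$. Lemma A.1 with $t_0=0$ then shows that no $l>d/2$ is optimal.

*Small $\varepsilon$.* By (12) and Binet's formula, $L_k(0)$ is a constant depending only on $d$ times

$$\exp\big(-\vartheta(k/2)-\vartheta((d-k)/2)\big).$$

By strict convexity, its unique maximizer over $k\le d/2$ is $\lfloor d/2\rfloor$. Since $m\to0$ as $\varepsilon\to0$, this rank is the optimal one for small $\varepsilon$.

*The dimension-free bounds.* Let $k\ge2$ be optimal. Let $c$ be the vector of eigenvalues of $A_P-mI$, where $P$ has rank $k$. By Theorem 2 and (6), $c$ satisfies the hypotheses of Proposition 3 with $\alpha=1/2$. By (4) and (6), $bG(c)=T$.

The largest entry $c_1$ is repeated, so $c_1\ge T$ by item 4 of Lemma 3.1. Let $Y$ be the sum of the $k$ gamma variables with coefficient $c_1$. It has shape $a=k/2\ge1$. Applying Jensen's inequality to the other variables,

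$$\frac Tb=G(c)\ge\mathbb E\big(c_1(Y-a)-T\big)_+\ge T\;\mathbb E(Y-a-1)_+ .$$

Write $Y$ as a standard exponential $E$ plus an independent variable of mean $a-1$. Jensen's inequality gives $\mathbb E(Y-a-1)_+\ge\mathbb E(E-2)_+=e^{-2}$. So a rank $k\ge2$ can be optimal only if $b\le e^2$.

By (11), we also have $1/b\ge e^{-1/12}\sqrt{k/(4\pi)}-1$. Hence

$$k\le4\pi e^{1/6}(1+1/b)^2<\frac{15}{(1-e^{-\varepsilon})^2}.$$

This completes the proof of Theorem 3. ∎

## Appendix B: Proofs for Section 4.1

### B.1 Proof of Proposition 4

For the lower bound, let $A=A_P$ with $P$ of optimal rank, and let $a_1,\dots,a_d$ be its eigenvalues. Let $\zeta$ be a standard Gaussian vector and $v=\zeta/\|\zeta\|_2$. Then $V=d\,v^TAv$ equals $\mathbb E[\zeta^TA\zeta\mid v]$. By Jensen's inequality,

$$\mathbb Ee^{V/4}\le\prod_i(1-a_i/2)^{-1/2}\le\exp\Big(\sum_i\frac{a_i}4+\sum_i\frac{a_i^2}8\Big)=e^{1/8}.$$

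Using $x_+\le4e^{x/4-1}$, we get

$$dm=b\,\mathbb E(V-dm)_+\le2b\,e^{-dm/4}.$$

If $dm>4\varepsilon$, the right side is less than $2\varepsilon$, which is impossible. So $m\le4\varepsilon/d$. For $d\ge8$ and $\varepsilon\le d/8$,

$$n\,\mathsf{Err}_n^\star\ge\frac{(d-1)^2}{16\varepsilon^2}-1\ge\frac{d^2}{32\varepsilon^2}.$$

For the upper bound, take $k=2$, for which $\mathbb E(B_2-\gamma)_+=\frac2d(1-\gamma)^{d/2}$. With $y=d\gamma_2/2-1$, equation (2) becomes $y=b(1-\gamma_2)^{d/2}$. Suppose that $y<\varepsilon/4$. Then $\gamma_2\le1/2$, so $1-\gamma_2\ge4^{-\gamma_2}$, and

$$y\ge b\,4^{-y-1}\ge\tfrac14\,b\,e^{-\varepsilon/2}\ge\varepsilon/4 .$$

This is a contradiction. Hence $y\ge\varepsilon/4$, and (1) gives $n\,\mathsf{Err}_n^\star\le d^2/(2y^2)\le8d^2/\varepsilon^2$. ∎

### B.2 Proof of Proposition 5

Put $\ell_k(t)=\mathbb E(Z_k-t)_+$. For fixed $k$, the variables $d(B_k-k/d)/(\sqrt2\,\sigma_k)$ have mean zero and variance at most one, and converge in law to $Z_k$. The functions $\frac d{\sqrt2}L_k(\sqrt2\,t/d)$ therefore converge pointwise to $\ell_k(t)$, and $dm_k/\sqrt2\to t_k$.

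By Theorem 3, the optimal ranks lie in a finite set that does not depend on $d$. It follows that $t_\star$ is attained, that $dm/\sqrt2\to t_\star$, and that for large $d$ every optimal rank maximizes $t_k$. Theorem 1 now gives the formula for $C_\varepsilon$.

*Large $\varepsilon$.* Here $t_\star=t_1$ by Theorem 3. Since $\ln\ell_1(t)\sim-t/\sqrt2$ as $t\to\infty$, we get $t_1\sim\sqrt2\,\varepsilon$. Thus $C_\varepsilon\to1/4$.

*Small $\varepsilon$.* Let $k$ maximize $t_k$, and write $a=k/2$, $t=t_\star$ and $\phi_0=1/\sqrt{2\pi}$. As in (4), $k$ maximizes $\ell_j(t)$ over $j$. Letting $j\to\infty$ and using (11),

$$\ell_\infty(t)\le\ell_k(t)=t/b\le\ell_k(0)=\phi_0e^{-\vartheta(a)}<\phi_0=\ell_\infty(0).$$

As $\varepsilon\to0$, this forces $t\to0$, then $t\sim\phi_0\varepsilon$ and $a\to\infty$. In particular, $C_\varepsilon\to\pi$.

It remains to locate $a$. Let $p_k$ be the density of $Z_k$. Taylor's formula gives

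$$\ell_k(t)=\ell_k(0)-t\Pr(Z_k>0)+\int_0^t(t-s)\,p_k(s)\,ds .$$

By Stirling's formula, $p_k$ differs from the standard normal density by $O(a^{-1/2})$ uniformly on $[0,1]$. The one-term Edgeworth expansion gives $\Pr(Z_k>0)=\frac12-\frac{\phi_0}{3\sqrt a}+O(1/a)$. Together with (11),

$$
\ell_k(t)-\ell_\infty(t)=\phi_0\Big(\frac t{3\sqrt a}-\frac1{12a}\Big)+O\Big(\frac1{a^2}+\frac ta+\frac{t^2}{\sqrt a}\Big).
$$

With $z=1/(t\sqrt a)$, the right side equals

$$\phi_0t^2\Big((1+o(1))\frac z3-(1+o(1))\frac{z^2}{12}\Big).$$

The same expansion holds for the integer nearest to $1/(2t^2)$ in place of $k$, and for that integer $z\to2$. The function $z/3-z^2/12$ has its unique maximum at $z=2$, so the maximizing $k$ must also have $z\to2$. Hence $k\sim1/(2t^2)\sim\pi/\varepsilon^2$. ∎
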